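# The Exponent 4n/3 in Hamilton-Jacobi Reachability: Monotone and SETH Bounds for Lipschitz Control-Affine Games with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a reachability value function to accuracy $\epsilon$ for two-player control-affine games on the $n$-torus, with Lipschitz data and $m$ box-constrained inputs. For a finite horizon, or a discount rate $\lambda$ at least the Lipschitz constant $K$ of the flow, we give a monotone scheme that uses $\epsilon^{-(4n+m+4)/3-o(1)}$ operations. We then prove unconditionally that, for $n\ge7$ and at least two inputs per player, every monotone scheme chosen independently of the target needs $\epsilon^{-4(n-4)/3+o(1)}$ operations. Under the strong exponential time hypothesis (SETH), no algorithm of any kind has a smaller exponent than $4(n-4)/3$, even with one input per player. For $\lambda<K$, the exponents of the scheme and of the SETH bound are both multiplied by $K/\lambda$. With $m$ fixed, the work therefore has an exponent asymptotically $4/3$ times that of the number of data samples the scheme reads.

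## I. Introduction

Hamilton-Jacobi (HJ) reachability decides whether a disturbance can force a system into a target set by computing the value of a differential game [2]. Its main limitation is cost. In state dimension $n$, accuracy $\epsilon$ takes roughly $\epsilon^{-cn}$ operations. Lipschitz data are determined to accuracy $\epsilon$ by about $\epsilon^{-n}$ samples, so one would like to have $c=1$.

Akametalu, Ghosh, Fisac and Tomlin [1] introduced the *minimum discounted reward* (MDR) formulation, whose backup operator is a contraction. One of their aims was to make multigrid methods available for reachability. The precedent is the theorem of Chow and Tsitsiklis [3], [4] on discounted stochastic control with Lipschitz transition densities. There, the work of multigrid has the same order in $\epsilon$ as the number of samples that any algorithm must read. We ask whether reachability admits such an algorithm and, if not, what its true cost is.

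The classical error bound for monotone schemes has order $\sqrt{\Delta x}$ [5], [6], which gives $c=2$. Semi-Lagrangian schemes with long time steps [7] interpolate less often, and give $c=3/2$ in the present setting (Section III-A). Multilevel methods have shown numerical gains for games [8] and provable gains for minimum time problems under additional assumptions [9]. Decomposition helps for decoupled systems [10]. Lower bounds such as [3] and [11] count samples, so they cannot exceed the cost of reading the data.

We show that $c=4/3$ for two-player control-affine games with Lipschitz data and a fixed number $m$ of box-constrained inputs. Let $K$ be the Lipschitz constant of the flow. Put $\kappa=\max\{1,K/\lambda\}$ for the MDR problem with discount rate $\lambda$, and $\kappa=1$ for the undiscounted finite-horizon problem.

- A new monotone scheme reads $\epsilon^{-\kappa n-o(1)}$ samples and uses $\epsilon^{-\kappa(4n+m+4)/3-o(1)}$ operations (Theorem 1).
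- For $n\ge7$ and at least two inputs per player, there is a single flow on which every monotone scheme chosen independently of the target needs $\epsilon^{-4(n-4)/3+o(1)}$ operations (Theorem 2). This is unconditional, and its leading term is sharp when $\kappa=1$.
- Under SETH, for $n\ge5$ and at least one input per player, no algorithm has an exponent below $4\kappa(n-4)/3$ (Theorem 3).

To our knowledge, these are the first lower bounds for control-affine reachability that exceed its sample cost. Both come from one game. Each of $n-O(1)$ state coordinates stores $\log(1/\epsilon)$ bits in its position, and the disturbance forces the controller to commit to a further $\frac13\log(1/\epsilon)$ bits per coordinate.

Several tools are borrowed. The error analysis uses local consistency of Markov chains [12], a mean-square coupling of games as in [13], and sum-up rounding [14]. The disturbance in the hard game uses a quadratic potential in the manner of Blackwell [15]. That many small moves in a game can produce a second-order effect is familiar from Kohn and Serfaty [16]. The unconditional bound rests on the monotone complexity of cliques [17]–[20].

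Section II fixes the problem and the models of computation. Section III presents the scheme. Section IV constructs the hard game, Section V derives the lower bounds, and Section VI concludes. Throughout, constants may depend on the dimensions and the other fixed parameters, but not on $\epsilon$ or on the instance.

## II. Background

### A. System Model

The controller chooses $u\in[-1,1]^{n_u}$ and the disturbance chooses $d\in[-1,1]^{n_d}$. With $a=(u,d)$ and $m=n_u+n_d$, the dynamics are
$$\dot x=f(x,a)=g(x)+G(x)a,\qquad x\in\mathbb R^n .$$
The target is the set where a surface function $l$ is negative.

Fix positive rationals $K,L,\lambda,T$. We call $f$ and $l$ *admissible* if:

- both are $\mathbb Z^n$-periodic in $x$;
- for every $a$, the field $f(\cdot,a)$ is $K$-Lipschitz and bounded by $1$ in the Euclidean norm;
- $l$ is $1$-Lipschitz and $|l|\le L$.

Periodicity gives a bounded state space without boundary conditions.

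### B. Value Functions

Let $\mathbf u$ range over measurable controls. Let $\beta$ range over nonanticipative disturbance strategies: if two controls agree a.e. on $[0,t]$, then so do the responses. Write $\xi$ for the resulting trajectory from $x$, and put $h=l-L$. The MDR value function [1] is $Z=L+U$, where
$$U(x)=\inf_\beta\sup_{\mathbf u}\inf_{t\ge0}e^{-\lambda t}h(\xi(t)).$$
The finite-horizon value function is
$$V_T(x)=\inf_\beta\sup_{\mathbf u}\min_{0\le t\le T}l(\xi(t)).$$

We use the dynamic programming principle [1]: for $\delta>0$,
$$U(x)=\inf_\beta\sup_{\mathbf u}\min\Big\{\min_{0\le t\le\delta}e^{-\lambda t}h(\xi(t)),\ e^{-\lambda\delta}U(\xi(\delta))\Big\}.\tag{1}$$
The same identity, with $\lambda=0$ and $l$ in place of $h$, expresses $V_{T+\delta}$ in terms of $V_T$ [22].

### C. Computing the Value Function

A *chain* consists of a periodic set of nodes $i$, finitely many per period, with positions $X_i\in\mathbb R^n$. For each action $a\in\{\pm1\}^m$ it has periodic, finitely supported transition probabilities. We write $i'$ for the random successor of $i$. Given a time step $\delta\le1$ and $\gamma=e^{-\lambda\delta}$, the backup operator is
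$$B[\vec A]_i=\min\Big\{\vec h_i,\ \gamma\max_u\min_d\mathbb E_{u,d}\,\vec A_{i'}\Big\}.\tag{2}$$
It is a $\gamma$-contraction in the infinity norm, and we denote its fixed point by $\vec U$. In [1] the nodes form a regular grid and the probabilities are multilinear interpolation weights.

**Definition 1.** A *monotone scheme* for a flow $f$, a state $x$ and an accuracy $\epsilon$ is a finite sequence of real quantities. Each is a constant, a sample of $l$ at a prescribed point, or a nondecreasing function of two earlier quantities. The last must be within $\epsilon$ of $Z(x)$, respectively $V_T(x)$, for every admissible $l$. The cost of the scheme is the length of the sequence.

The points and functions may depend on $f$, $x$ and $\epsilon$ in any way, free of charge, but not on $l$. The definition covers every prescribed computation built from minima, maxima and nonnegative linear combinations. Examples are value iteration on any mesh, Gauss-Seidel sweeps, and coarse-to-fine multigrid with multilinear interpolation.

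It does not cover high-order stencils with negative weights or meshes adapted to the target. For these we use a second model. An *algorithm* is a random access machine with words of $O(\log(1/\epsilon))$ bits, which can evaluate $f$ and $l$ to word precision at unit cost.

SETH [21] states that for every $s<1$ there is a clause width for which satisfiability of CNF formulas in $N$ variables cannot be decided in time $O(2^{sN})$.

## III. Deferred Interpolation

### A. What Must a Chain Get Right?

The error of (2) is governed by the bias and the variance of the chain. The variance only has to be small on average over time, which we express with a potential $\Lambda$.

**Definition 2.** A chain is *$\delta$-consistent* if $\vec h_i=h(X_i)+O(\delta)$ and there are numbers $0\le\Lambda_i=O(\delta^2)$ such that, uniformly in $i$ and $a$,
$$\mathbb E X_{i'}=X_i+\delta f(X_i,a)+O(\delta^2),\tag{3}$$
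$$\mathbb E|X_{i'}-\mathbb EX_{i'}|^2+\mathbb E\Lambda_{i'}\le\Lambda_i+O(\delta^3).\tag{4}$$

We run the system and the chain side by side. A vector $\eta\in\mathcal E=[-2\delta,2\delta]^m$ records the integrated difference between their inputs. Define
$$\zeta=x-X_i-G(x)\eta,\qquad Q(x,i,\eta)=|\zeta|^2+\Lambda_i+C_1\delta^2 .$$
We use the convention $\operatorname{sign}0=1$.

**Lemma 1.** Let the chain be $\delta$-consistent, let $K'>K$, and let $C_1\ge1$ be a sufficiently large constant. Suppose the system moves from $x$ to $x'$ in time $\delta$ under an input with mean $\bar a$, while the chain takes one step under $\hat a$. Suppose that in each coordinate $j$ either $\hat a_j=\bar a_j$ or $\hat a_j=\operatorname{sign}\eta_j$. Then $\eta'=\eta+\delta(\bar a-\hat a)$ lies in $\mathcal E$, and
$$\mathbb E\,Q(x',i',\eta')\le e^{2K'\delta}Q(x,i,\eta).$$

*Proof.* Each $\eta_j$ either stays fixed or moves by at most $2\delta$ in the direction $-\operatorname{sign}\eta_j$. Hence $\eta'\in\mathcal E$.

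Since $f$ is affine in $a$, we have $x'=x+\delta f(x,\bar a)+O(\delta^2)$. Also $G(x')\eta'=G(x)\eta'+O(\delta^2)$. By (3),
$$\mathbb E\zeta'=\zeta+\delta\big(f(x,\hat a)-f(X_i,\hat a)\big)+O(\delta^2).$$
As $|x-X_i|\le|\zeta|+O(\delta)$, this gives $|\mathbb E\zeta'|\le(1+K\delta)|\zeta|+O(\delta^2)$.

Apply $(s+t)^2\le(1+\theta)s^2+(1+1/\theta)t^2$ with $\theta=2(K'-K)\delta$, and then add (4). We obtain
$$\mathbb E\big[|\zeta'|^2+\Lambda_{i'}\big]\le e^{2K'\delta}|\zeta|^2+\Lambda_i+C\delta^3,$$
where $C$ does not depend on $C_1$. The claim follows once $2K'C_1\ge C$. ∎

**Lemma 2.** Let $0<\alpha\le1$ and $\alpha K<\lambda$. For a $\delta$-consistent chain and all $x$ and $i$,
$$|\vec U_i-U(x)|\le C(|x-X_i|+\delta)^\alpha .$$
The same bound with $\alpha=1$ holds between $V_T-L$ and the result of $\lceil T/\delta\rceil$ backups with $\gamma=1$ started from $\vec h$.

*Proof.* Take $K'=\lambda/\alpha$ and $\Psi=C_2Q^{\alpha/2}$. By Jensen's inequality, every step allowed in Lemma 1 satisfies $\gamma\,\mathbb E\Psi'\le\Psi$. Since $h$ is bounded and Lipschitz, we can choose $C_2$ so that every trajectory from $x$ satisfies
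$$|e^{-\lambda t}h(\xi(t))-\vec h_i|\le\Psi(x,i,\eta),\qquad 0\le t\le\delta.\tag{5}$$

First let $\Delta=\sup(U(x)-\vec U_i-\Psi)$, taken over all $(x,i,\eta)$. It is finite. Fix such a triple. If $\vec U_i=\vec h_i$, then $U(x)\le h(x)\le\vec U_i+\Psi$.

Otherwise let $\hat u$ be the sign of the control part of $\eta$, and let $\hat d$ be a best reply in (2). Then $\vec U_i\ge\gamma\mathbb E\vec U_{i'}$. Use the constant strategy $\hat d$ in (1). Lemma 1 applies for every control, so
$$U(x)\le\sup_{\mathbf u}\gamma U(x')\le\sup_{\mathbf u}\gamma\big(\mathbb E[\vec U_{i'}+\Psi']+\Delta\big)\le\vec U_i+\Psi+\gamma\Delta .$$
Thus $\Delta\le\max\{0,\gamma\Delta\}$, and so $\Delta\le0$.

Next let $\Delta=\sup(\vec U_i-U(x)-\Psi)$. Let $\hat u$ be a maximizer in (2), and let $\hat d$ be the sign of the disturbance part of $\eta$. Then $\vec U_i\le\min\{\vec h_i,\gamma\mathbb E\vec U_{i'}\}$.

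Against any strategy in (1), play the constant control $\hat u$. By (5), the first term of the minimum in (1) is at least $\vec U_i-\Psi$. By Lemma 1, the second is at least
$$\gamma\big(\mathbb E[\vec U_{i'}-\Psi']-\Delta\big)\ge\vec U_i-\Psi-\gamma\Delta .$$
Again $\Delta\le0$. Setting $\eta=0$ proves the first claim.

For the finite horizon, take $K'=2K$ and $\Psi_j=C_2e^{K'j\delta}Q^{1/2}$, so that $\mathbb E\Psi_j'\le\Psi_{j+1}$. The same two choices of actions show, by induction on $j$, that the $j$th iterate is within $\Psi_j$ of $V_{j\delta}-L$. Finally, $V_T$ is $1$-Lipschitz in $T$. ∎

On a regular grid, each interpolation has variance $O(\Delta x^2)$, so (4) holds with $\Delta x=\delta^{3/2}$. This gives about $\delta^{-3n/2-1}$ operations.

### B. The Scheme

To reduce the variance we interpolate less often. While the flow is frozen at a grid point, the state is described exactly by $m+1$ integer counters. The error made by freezing is corrected, in expectation, at the moments when we do interpolate.

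Let $J\ge2$ be a power of two and let $\delta=J^{-3}$. Sample $g$, $G$ and $h$ on $\delta\mathbb Z^n$ to precision $\delta$. Extend the samples to piecewise constant periodic functions $\hat g,\hat G,\hat h$. Then $\hat f=\hat g+\hat Ga$ satisfies $\hat f=f+O(\delta)$.

A node is a triple $i=(z,j,y)$ with
$$z\in J^{-4}\mathbb Z^n,\qquad j\in\{0,\dots,J-1\},\qquad y\in\mathbb Z^m,\ |y|_\infty\le j .$$
Its position is $X_i=z+\delta(j\hat g(z)+\hat G(z)y)$, and $\vec h_i=\hat h(X_i)$. For an action $a$, put
$$Y=X_i+\delta\hat f(z,a),\qquad R=\hat f(X_i,a)-\hat f(z,a).$$
Let $\theta_j=1/J$ for $j<J-1$, and $\theta_{J-1}=1$. The transition is as follows.

- With probability $1-\theta_j$, move to $(z,j+1,y+a)$, whose position is exactly $Y$.
- With probability $\theta_j$, *restart* at $(z',0,0)$. Here $z'$ is drawn from the multilinear interpolation weights of the point $Y+\delta R/\theta_j$ on the grid $J^{-4}\mathbb Z^n$.

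**Lemma 3.** This chain is $\delta$-consistent.

*Proof.* Interpolation preserves the mean. Hence $\mathbb EX_{i'}=Y+\delta R=X_i+\delta\hat f(X_i,a)$, which gives (3).

Since $|X_i-z|=O(J^{-2})$, we have $|R|=O(J^{-2})$ and $|\delta R/\theta_j|=O(J^{-4})$. A restart therefore lands within $O(J^{-4})$ of $Y$. The variance is at most $\mathbb E|X_{i'}-Y|^2\le C\theta_jJ^{-8}$.

Set $\Lambda_i=CJ^{-9}j$. If $j<J-1$, then the variance and the increase of $\Lambda$ are each at most $CJ^{-9}$. If $j=J-1$, then the variance is at most $\Lambda_i+CJ^{-9}$ and $\Lambda_{i'}=0$. Since $J^{-9}=\delta^3$, this gives (4). ∎

**Theorem 1.** Let $0<\alpha\le1$ and $\alpha K<\lambda$. For admissible $f$ and $l$, value iteration on this chain computes $Z$ uniformly to accuracy $\epsilon$ with $O(\epsilon^{-n/\alpha})$ evaluations of the data and
$$O\big(\epsilon^{-(4n+m+4)/(3\alpha)}\log(1/\epsilon)\big)$$
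operations. It is both an algorithm and a monotone scheme. The same holds for $V_T$ with $\alpha=1$.

*Proof.* Choose $J$ so that $\delta^\alpha$ is of the order of a small constant times $\epsilon$. There are $O(\delta^{-n})$ samples and $O(J^{4n+m+1})$ nodes per period. The backup at one node takes $O(1)$ monotone operations, with weights that depend only on $f$.

Starting from zero, $O(J^3\log J)$ sweeps come within $\delta$ of $\vec U$. Computing each backup to precision $\delta^2$ adds an error $O(\delta^2/(1-\gamma))=O(\delta)$. At a state $x$, return $L$ plus the value at a nearest node $(z,0,0)$. Lemmas 2 and 3 bound the error. For $V_T$, use $\lceil T/\delta\rceil$ undiscounted sweeps started from $\vec h$. ∎

Letting $\alpha$ tend to $1/\kappa$ gives the exponents stated in the introduction.

## IV. A Hard Game

### A. Labeling Problems

Fix integers $k,q\ge1$ and let $J\ge2$. An *item* is a triple $(i,c,p)$ consisting of

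- a *block* $i\in\{1,\dots,k\}$,
- a *cell* $c\in\{0,\dots,J^3-1\}$,
- a *price* $p\in\{0,1/J,\dots,(J-1)/J\}$.

A *labeling* selects one of the $J^4$ items of each block. A *labeling problem* is a list of constraints $\mathcal C_1,\dots,\mathcal C_M$, each a set of $q$-tuples of items. A labeling satisfies $\mathcal C_j$ if it contains every item of some tuple in $\mathcal C_j$. The problem is *satisfiable* if one labeling satisfies all the constraints.

We encode this question in a game whose value is needed only to accuracy about $J^{-3}$. The controller first selects the cells by positioning the state. It then meets the constraints in turn, over and over, by quoting prices. The disturbance may buy or sell at each quote. Consistent quotes cost the controller little, while inconsistent quotes allow the disturbance to profit in every cycle.

### B. Dynamics and Penalty

Put
$$A=384\,q(k+1)^2M,\qquad \tau=(AJ)^{-2},\qquad r=(AJ)^{-3}.$$
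We will use the identities
$$\tau/J=Ar,\qquad \tau^2/r=r/\tau=1/(AJ).\tag{6}$$

The state consists of a clock $\sigma$, registers $y\in\mathbb R^q$, an inventory $z\in\mathbb R^k$ and a wealth $w$. Initially $\sigma=-2k-2$ and the other coordinates are zero.

Write $\operatorname{clip}$ for projection onto $[0,1]$. Define the trapezoid and the tents
$$\Theta(t)=\max\{0,\min\{t,1,3-t\}\},\qquad\chi_i(\sigma)=(1-|\sigma+2i+1|)_+\quad(0\le i\le k).$$
Each $\chi_i$ is supported on $[-2i-2,-2i]$ and has integral $1$.

The *code* of an item $(i,c,p)$ is the register value $\tau(3i-2+p)$. Tuples are coded coordinatewise. A register value $t$ is read by
$$b_i(t)=\Theta(t/\tau-3i+3),\qquad P_i(t)=\operatorname{clip}(t/\tau-3i+2).$$
At most one $b_i(t)$ is nonzero, and all of them vanish at $t=0$. At the code of $(i,c,p)$ we have $b_i=1$ and $P_i=p$.

From $\sigma=0$ onward, time is divided into *rounds* of length $(3k+3)\tau$. A *cycle* consists of $M$ rounds, one for each constraint. We play as many complete cycles as fit in $[0,1]$. Their number is at least $1/(6(k+1)M\tau)$.

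In a round starting at $\sigma_0$, the *gate* is $\psi(\sigma)=\Theta((\sigma-\sigma_0)/\tau-3k)$. Outside the rounds, $\psi=0$. Thus the gate is closed for the first $3k\tau$ of each round, and equals $1$ on a *plateau* of length $\tau$.

With $u,d\in[-1,1]^q$, the dynamics are
$$\begin{aligned}
\dot\sigma&=1,&\dot z_i&=\chi_i(\sigma)u_1+\tau\psi(\sigma)\sum_s b_i(y_s)d_s,\\
\dot y_s&=\operatorname{clip}(\sigma+1)\,u_s,\qquad&\dot w&=-\tau\psi(\sigma)\sum_{s,i}b_i(y_s)P_i(y_s)d_s .
\end{aligned}\tag{7}$$
The functions $\psi,b_i,P_i$ are bounded by $1$ and are $1/\tau$-Lipschitz. Hence (7) is bounded and Lipschitz, with constants depending only on $k$ and $q$.

Let $\rho(z)$ be the distance from $z$ to $r\mathbb Z^k$ in the infinity norm. Let $c_i(z)$ be the integer nearest to $z_i/r$, reduced modulo $J^3$. A tuple *matches* $z$ if each of its items $(i,c,p)$ has $c=c_i(z)$.

Let $D_j(z,y)$ be the infinity-norm distance from $y$ to the codes of the matching tuples in $\mathcal C_j$, or $+\infty$ if there are none. With $j$ the constraint of the current round, the penalty is
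$$\Pi=\chi_0(\sigma)\rho(z)+\min\{r,(-w-kr)_+\}+\psi(\sigma)\min\big\{(r/4-\rho(z))_+,\,D_j(z,y)\big\}.\tag{8}$$

The last minimum vanishes outside the cubes $\rho<r/4$. On each of these cubes, $D_j$ is independent of $z$. That minimum is therefore Lipschitz, and it is at most $r/4\le\tau$. Since $\psi$ vanishes between rounds, $\Pi$ is bounded and Lipschitz with constants depending only on $k$ and $q$.

### C. Solving the Game

**Lemma 4.** If the problem is satisfiable, then against every strategy some control keeps $\Pi=0$ for all time.

*Proof.* Let $(i,c_i,p_i)_{i\le k}$ be a satisfying labeling. Playing $u_1=rc_i$ on the support of $\chi_i$ brings $z$ to $z^0=(rc_i)_i$ at $\sigma=-2$. Play $u=0$ on $[-2,0]$. The first term of (8) then vanishes.

In each round, while the gate is closed, move the registers to the code of a tuple in $\mathcal C_j$ contained in the labeling. Hold them there for the rest of the round. This is possible because all codes lie in $[0,3k\tau]$.

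There is one exception. If a round ends with $|z-z^0|_\infty\ge r/4$, move the registers to $0$ while the gate is closed and leave them there forever. This freezes $z$ and $w$. Since the strategy is nonanticipative, these rules define a control signal round by round.

In one round $z$ moves by at most $3q\tau^2<r/4$. Hence $|z-z^0|_\infty<r/2$ from $\sigma=-2$ onward, and the chosen tuples always match $z$. Before the exception, $D_j=0$ whenever $\psi>0$. After it, $\rho(z)\ge r/4$. So the third term of (8) vanishes.

Finally, block $i$ is only ever traded at price $p_i$. Thus $w=-\sum_ip_i(z_i-z_i^0)\ge-kr/2$ for $\sigma\ge0$, and the second term vanishes too. ∎

**Lemma 5.** If the problem is unsatisfiable, then some strategy forces $\int_{-2k-2}^{2}\Pi\,d\sigma\ge r/A$ for every control.

*Proof.* Let $z^0$ be the constant value of $z$ on $[-2,0]$. If $\rho(z^0)\ge r/16$, the first term of (8) suffices. Assume that $\rho(z^0)<r/16$.

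The disturbance plays $d=0$ until $\sigma=0$. After that it values the blocks at $\pi=16(z-z^0)/r$ and plays
$$d_s=\operatorname{sat}\big(4J(P_i(y_s)-\pi_i)\big)\quad\text{if }b_i(y_s)>0,$$
with $d_s=0$ if there is no such $i$. Here $\operatorname{sat}$ is projection onto $[-1,1]$. The closed-loop equation for $z$ is Lipschitz in $z$, so this defines a nonanticipative strategy.

Each trade moves $\pi_i$ toward a point of $[0,1]$, so $\pi$ stays in $[0,1]^k$. Consequently $\rho(z)\le r/8$ and $c_i(z)=c_i(z^0)$ throughout.

Let $W=w+\frac r{32}|\pi|^2$. Then $W=0$ at $\sigma=0$, we have $w\le W$, and
$$-\dot W=\tau\psi\sum_{s,i}b_i(y_s)\big(P_i(y_s)-\pi_i\big)d_s.\tag{9}$$
Every term of this sum is nonnegative.

Fix a cycle. By (6), each $\pi_i$ changes during the cycle by at most
$$\frac{16}{r}\cdot3Mq\tau^2=\frac{48Mq}{AJ}\le\frac1{8J}.$$
Let $p_i$ be a price nearest to the value of $\pi_i$ at the start of the cycle. Every other price then stays at distance at least $3/(8J)$ from $\pi_i$ during the cycle.

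The labeling $(i,c_i(z^0),p_i)_i$ violates some constraint $\mathcal C_j$. Consider any time on the plateau of the round of $\mathcal C_j$.

- If $D_j\ge r/8$, then $\Pi\ge r/8$.
- Otherwise $y$ is within $r/8$ of the code of a matching tuple in $\mathcal C_j$. This tuple is not contained in the labeling, so some position $s$ holds an item $(i,c_i(z^0),p')$ with $p'\ne p_i$. By (6), $|P_i(y_s)-p'|\le1/(8J)$ and $b_i(y_s)\ge1/2$. Hence $|P_i(y_s)-\pi_i|\ge1/(4J)$ and $|d_s|=1$. Now (9) gives $-\dot W\ge\tau/(8J)=Ar/8$.

In both cases $\Pi-\dot W/A\ge r/8$. These plateaus, one per cycle, have total length at least $1/(6(k+1)M)$. Therefore
$$\int_0^1\Pi\,d\sigma-\frac{W(1)}A\ge\frac r{48(k+1)M}.$$

If the integral accounts for at least half of the right side, then it is at least $r/A$. Otherwise
$$w(1)\le W(1)\le-\frac{Ar}{96(k+1)M}\le-(k+1)r .$$
Since $w$ is constant after $\sigma=1$, we then have $\Pi\ge r$ on $[1,2]$. ∎

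It remains to scale the game into the admissible class.

**Proposition 1.** Fix $k$, $q$ and positive rationals $T,\vartheta$. Every labeling problem yields a control-affine flow $F$ on $\mathbb R^{k+q+2}$ with $q$ inputs per player, a function $\Pi\ge0$ and a state $x_0$ with the following properties.

1. $F(\cdot,a)$ and $\Pi$ are $\vartheta$-Lipschitz and bounded by $\vartheta$. They vanish outside the cube $[-\frac14,\frac14]^{k+q+2}$, which contains $x_0$.
2. If the problem is satisfiable, then against every strategy some control keeps $\Pi=0$ forever from $x_0$. Otherwise some strategy forces $\int_0^T\Pi\,dt\ge cM^{-4}J^{-3}$, where $c=c(k,q,T,\vartheta)>0$.
3. $F$ and $x_0$ depend on the problem only through $J$ and $M$. For each $x$, the value $\Pi(x)$ is a nonincreasing function of at most one indicator of the form "this tuple belongs to $\mathcal C_j$".
4. Given access to these indicators, $F$ and $\Pi$ can be evaluated in time polynomial in $M$, $\log J$ and the number of bits.

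*Proof.* Multiply (7) by $(2k+4)/T$, so that the clock reaches $2$ at time $T$. Change coordinates to $(\mu\sigma,\mu^2y,\mu^3z,\mu^3w)$ for a small rational $\mu>0$, and multiply $\Pi$ by $\mu^4$.

In (7), $\dot y$ depends on the state only through $\sigma$, and $(\dot z,\dot w)$ only through $(\sigma,y)$. The new flow and penalty therefore have bounds and Lipschitz constants $O(\mu)$.

Multiply both by a fixed piecewise linear cutoff with values in $[0,1]$, equal to $1$ for $|x|_\infty\le\frac18$ and to $0$ for $|x|_\infty\ge\frac14$. For small $\mu$, property 1 holds.

Up to time $T$, trajectories stay within $O(\mu)$ of the origin, so the cutoff has no effect. Afterward $\sigma\ge2$ and $w$ is constant, so a zero penalty remains zero. Lemmas 4 and 5 give property 2, because $r/A=A^{-4}J^{-3}$.

Distinct codes differ by at least $\tau/J=Ar$, and a matching tuple is determined by its code. So at most one matching tuple has its code within $r/4$ of $y$. Only this tuple can affect (8), and it is found by rounding. This proves properties 3 and 4. ∎

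## V. Lower Bounds

### A. Monotone Schemes

Consider graphs with $k$ parts of $N$ vertices each and no edges inside a part. A *transversal* $X$ contains one vertex from each part, and we identify it with the clique on those vertices. We identify a *coloring* $Y$ of the vertices by $k-1$ colors with the graph joining all differently colored vertices in different parts. This graph has no $k$-clique.

The next lemma is the clique bound of Razborov [17] and Alon and Boppana [18], in a partite form for real-valued gates. Lower bounds for such gates are due to Pudlák [19] and to Haken and Cook [20]. We include a proof, by the bottleneck counting method of [20], because we need the exact exponent.

**Lemma 6.** Let $k\ge3$, and let $\varphi_1,\dots,\varphi_S$ be real functions of the graph. Suppose each is a nondecreasing function either of at most one edge indicator or of two earlier functions. If $\varphi_S(X)>\varphi_S(Y)$ for all transversals $X$ and colorings $Y$, then $S\ge c_k(N/\log N)^k$.

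*Proof.* A vertex set *clashes* under $Y$ if two of its vertices have the same color. Put $\theta=(k-1)^{-(k-1)}$ and $s=k\lceil k\theta^{-1}\ln N\rceil$.

We process the functions in order, deleting some transversals and colorings as we go. For each processed $\varphi$ we maintain two properties of the survivors.

- (a) Each $X$ has a proper subset $A_X$ that clashes under every $Y$ with $\varphi(Y)<\varphi(X)$.
- (b) Each $Y$ has a set $A_Y$ of at most $s$ vertices such that $X\cap A_Y$ clashes under $Y$ for every $X$ with $\varphi(X)>\varphi(Y)$.

Deletions preserve both properties. They are vacuous for a constant. If $\varphi$ depends on one edge $e$, they hold with $A_X=X\cap e$ and $A_Y=e$.

Now let $\varphi$ be a function of two earlier ones. If $\varphi(X)>\varphi(Y)$, then the same inequality holds for one of the two. Taking unions, (b) holds for $\varphi$ with $2s$ in place of $s$.

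*Deleting transversals.* Call a surviving $X$ bad if it violates (a). Fix a set $I$ of fewer than $k$ vertices. Among the bad transversals containing $I$, if there are any, take $X^0$ with the least value of $\varphi$.

Since $X^0$ is bad, there is a surviving $Y$ with $\varphi(Y)<\varphi(X^0)$ under which $I$ does not clash. For every bad $X\supseteq I$, the set $X\cap A_Y$ clashes under $Y$. So $X$ contains one of the at most $2s$ vertices of $A_Y\setminus I$. Branching $k$ times from $I=\emptyset$ shows that at most $(2s)^k$ transversals are bad. Delete them.

*Deleting colorings.* Call a surviving $Y$ bad if it now violates (b). Reveal a uniformly random coloring in stages. Let $I$ be the set of vertices revealed so far, with $|I|\le s$. If no bad coloring agrees with the revealed colors, stop. Otherwise take an agreeing bad coloring $Y^0$ with the largest value of $\varphi$.

Since $Y^0$ is bad, there is a surviving $X$ with $\varphi(X)>\varphi(Y^0)$ such that $X\cap I$ does not clash. By (a), the set $A_X$ clashes under every agreeing bad coloring.

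Reveal the colors on $A_X$. This set has at most $k-1$ vertices, and those already revealed have distinct colors. With conditional probability at least $\theta$ it does not clash, and in that case the coloring is not bad. We can run $s/k$ stages, so the bad colorings have probability at most $(1-\theta)^{s/k}\le N^{-k}$. Delete them.

*Conclusion.* If no transversal survives to the end, then $S(2s)^k\ge N^k$. If some $X$ survives, then its set $A_X$ for $\varphi_S$ clashes under every surviving coloring. The deleted colorings then have probability at least $\theta$, so $SN^{-k}\ge\theta$. Either way the bound follows. ∎

**Theorem 2.** Let $n\ge7$ and $n_u,n_d\ge2$, and fix any $K,L,\lambda,T$. There is an admissible flow $f$ with the following property. For every sufficiently small $\epsilon$ there is a state at which every monotone scheme for $Z$, and every monotone scheme for $V_T$, has cost at least
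$$\epsilon^{-4(n-4)/3}\big/\log^{O(1)}(1/\epsilon).$$

*Proof.* Take $k=n-4$, $q=2$ and $\vartheta=\min\{1,K,L\}$. Any further inputs are left unused.

Regard the items as vertices, in $k$ parts of size $N=J^4$. A graph defines $M=\binom k2$ constraints: for each pair of parts, the set of edges between them. This labeling problem is satisfiable exactly when the graph has a $k$-clique.

For $\nu=1,2,\dots$, let $F_\nu$ be the flow of Proposition 1 with $J=2^\nu$. It does not depend on the graph. Since $\sum_\nu\nu^{-2}/2<1$, the unit cube contains disjoint cubes of sides $\nu^{-2}/2$, with centers $x_\nu$. On the $\nu$th cube set
$$f(x,a)=\nu^{-2}F_\nu\big(\nu^2(x-x_\nu),a\big).$$
Set $f=0$ elsewhere in the unit cube, and extend periodically. This flow is admissible.

Given $\nu$ and a graph, set $l(x)=L-\nu^{-2}\Pi(\nu^2(x-x_\nu))$ on the $\nu$th cube and its periodic copies, and $l=L$ elsewhere. This function is admissible.

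Consider the state $x_\nu+\nu^{-2}x_0$. By property 2, both $Z$ and $V_T$ equal $L$ there if the graph has a $k$-clique. Otherwise the disturbance forces $\max_{t\le T}\Pi\ge cM^{-4}J^{-3}/T$. Both values are then at most $L-c'\nu^{-2}J^{-3}$ for a constant $c'>0$.

Choose the largest $\nu$ for which this gap exceeds $2\epsilon$. The output of an $\epsilon$-accurate scheme is then larger on every transversal than on every coloring. By property 3, each sample of $l$ is a nondecreasing function of at most one edge indicator. Lemma 6 applies with $N=J^4\ge\epsilon^{-4/3}/\log^{O(1)}(1/\epsilon)$. ∎

The theorem also bounds the size of the discrete problem, whichever solver is applied to it.

**Corollary 1.** For the flow and the state that Theorem 2 gives at accuracy $2\epsilon$, consider a backup of the form (2) with arbitrary finite action sets, $\vec h_i=h(X_i)$ and step $\delta\le1$. Suppose its nodes and weights are independent of $l$, and that its fixed point at a prescribed node is within $\epsilon$ of $U$ at that state for every admissible $l$. Then it has at least $\delta\,\epsilon^{-4(n-4)/3}/\log^{O(1)}(1/\epsilon)$ nonzero transition weights per period.

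*Proof.* Performing $O(\delta^{-1}\log(1/\epsilon))$ sweeps from zero gives a monotone scheme of accuracy $2\epsilon$. The cost of a sweep is proportional to the number of nonzero weights. ∎

### B. Arbitrary Algorithms

We now allow any algorithm. One unstable coordinate, added to the game, shows the price of a small discount rate.

**Theorem 3.** Assume SETH. Let $n\ge5$ and $n_u,n_d\ge1$. If an algorithm computes $Z$ at a given state to accuracy $\epsilon$ in time $O(\epsilon^{-\omega})$ for all admissible $f$ and $l$, then
$$\omega\ge\tfrac43(n-4)\max\{1,K/\lambda\}.$$
For $V_T$, the conclusion is $\omega\ge\frac43(n-4)$.

*Proof.* Let $k=n-4$ and $q=1$. Take a CNF formula of any fixed width, with $N$ variables and $M=N^{O(1)}$ clauses. Put $J=2^{\lceil N/(4k)\rceil}$. Split the variables into $k$ blocks of $4\log_2J$ variables each, adding dummy variables if necessary.

Identify the items of a block with the assignments to its variables. Let $\mathcal C_j$ consist of the items that satisfy clause $j$. The labeling problem is satisfiable exactly when the formula is.

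Apply Proposition 1 with a rational $\vartheta<\min\{1/4,K/2\}$, extend periodically, and put $K'=K-2\vartheta$. Write $\|v\|$ for the distance from $v$ to $\mathbb Z$. Add a coordinate $v$ with $v(0)=0$, and set
$$\dot x=F(x,a),\qquad\dot v=\min\{K'\|v\|,\tfrac12\}+\Pi(x),\qquad l=L-\min\{\|v\|,2L\}.$$
This is an admissible problem in dimension $k+4=n$.

If the formula is satisfiable, the controller can keep $v=0$. Then $Z=V_T=L$ at the initial state.

Suppose it is unsatisfiable. Put $\Delta=cM^{-4}J^{-3}$ and $v_*=\min\{\frac12,\frac1{2K},L\}$. For large $N$ we have $\Delta\le v_*$. The disturbance forces $v$ to reach $\Delta$ by time $T$, so
$$V_T\le L-\Delta,\qquad Z\le L-e^{-\lambda T}\Delta .$$
Moreover $\dot v\ge K'v$ while $0\le v\le v_*$. So $v$ reaches $v_*$ by time $T+\log(v_*/\Delta)/K'$, and
$$Z\le L-v_*e^{-\lambda T}(\Delta/v_*)^{\lambda/K'}.$$
Together these give $Z\le L-c'\Delta^{1/\kappa'}$, where $\kappa'=\max\{1,K'/\lambda\}$.

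Run the algorithm with $\epsilon$ between a quarter and a third of this gap. By property 4, each evaluation of the data takes time $N^{O(1)}$. Satisfiability is thus decided in time
$$N^{O(1)}J^{3\omega/\kappa'}=N^{O(1)}\,2^{3\omega N/(4k\kappa')}.$$
The exponential rate does not depend on the clause width, so SETH gives $\omega\ge4k\kappa'/3$. Now let $\vartheta\to0$. For $V_T$, use the gap $\Delta$. ∎

The reduction is deterministic. The theorem therefore also holds for bounded-error randomized algorithms under the randomized form of SETH.

## VI. Conclusions and Future Work

Under SETH, the optimal time exponent $\omega$ for the admissible two-player games in dimension $n\ge5$ satisfies
$$\kappa\,\frac{4n-16}{3}\ \le\ \omega\ \le\ \kappa\,\frac{4n+m+4}{3}.$$
For monotone schemes the same bounds hold unconditionally when $\kappa=1$, $n\ge7$ and each player has at least two inputs.

Once $n\ge17$, the lower exponent exceeds the sample exponent $\kappa n$. In those dimensions, and under the respective hypotheses, no multigrid method can match the sample cost as it does in the Chow-Tsitsiklis theorem. The factor $\kappa$ also quantifies a trade-off in the MDR formulation. Lowering $\lambda$ tightens the approximation of the reachable set, but below $K$ it multiplies the worst-case exponent by $K/\lambda$.

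These results are asymptotic and concern the worst case. The exponent of Theorem 1 improves on the regular-grid bound only when $n>2m+2$, and we have not tested the scheme numerically. The lower bounds use both players and data that are only Lipschitz, so they do not apply to one-player or smooth problems. We do not know whether the coefficient $4/3$ persists when $m$ grows in proportion to $n$, or whether the factor $K/\lambda$ can be obtained unconditionally for monotone schemes.

## References

[1] A. K. Akametalu, S. Ghosh, J. F. Fisac and C. J. Tomlin, "A minimum discounted reward Hamilton-Jacobi formulation for computing reachable sets," arXiv:1809.00706, 2018.

[2] I. M. Mitchell, A. M. Bayen and C. J. Tomlin, "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Automat. Control*, 50, 2005.

[3] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, 5, 1989.

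[4] C.-S. Chow and J. N. Tsitsiklis, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Trans. Automat. Control*, 36, 1991.

[5] M. G. Crandall and P.-L. Lions, "Two approximations of solutions of Hamilton-Jacobi equations," *Math. Comp.*, 43, 1984.

[6] P. E. Souganidis, "Approximation schemes for viscosity solutions of Hamilton-Jacobi equations," *J. Differential Equations*, 59, 1985.

[7] M. Falcone and R. Ferretti, *Semi-Lagrangian Approximation Schemes for Linear and Hamilton-Jacobi Equations*, SIAM, 2014.

[8] M. Akian and S. Detournay, "Multigrid methods for two-player zero-sum stochastic games," arXiv:1107.1653, 2011.

[9] M. Akian, S. Gaubert and S. Liu, "A multi-level fast-marching method for the minimum time problem," arXiv:2303.10705, 2023.

[10] M. Chen and C. J. Tomlin, "Exact and efficient Hamilton-Jacobi reachability for decoupled systems," arXiv:1503.05933, 2015.

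[11] J. Liu, I. Tabbara, H. Sibai and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[12] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, 2001.

[13] Y. Averboukh, "Approximate solutions of continuous-time stochastic games," *SIAM J. Control Optim.*, 54, 2016.

[14] S. Sager, H. G. Bock and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, 133, 2012.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 6, 1956.

[16] R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," *Comm. Pure Appl. Math.*, 59, 2006.

[17] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Dokl. Akad. Nauk SSSR*, 281, 1985.

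[18] N. Alon and R. B. Boppana, "The monotone circuit complexity of Boolean functions," *Combinatorica*, 7, 1987.

[19] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations," *J. Symbolic Logic*, 62, 1997.

[20] A. Haken and S. A. Cook, "An exponential lower bound for the size of monotone real circuits," *J. Comput. System Sci.*, 58, 1999.

[21] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. System Sci.*, 62, 2001.

[22] J. F. Fisac, M. Chen, C. J. Tomlin and S. S. Sastry, "Reach-avoid problems with time-varying dynamics, targets and constraints," *Proc. HSCC*, 2015.
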